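# Learning with Black-box Feedback Without Paying for Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients estimated from black-box rewards have a variance that grows with the size of the model, and this variance is usually taken to be the cost of black-box feedback. We prove that the cost can be avoided. For a Gaussian policy and an arbitrary bounded reward, $T$ steps of gradient ascent with $\epsilon$-accurate gradients can be simulated with $\tilde O(T^4/\epsilon^2)$ oracle calls, in every dimension. Momentum and adaptive step sizes can also be simulated at polynomial cost. For autoregressive softmax policies with shared linear logits, the number of calls is independent of the number of parameters and the vocabulary size, and polylogarithmic in the horizon. The learner never estimates a gradient accurately. It controls the law of its estimation noise and then uses that noise to sample actions. Variance reduction cannot achieve this. On one family with $n$ shared parameters, estimating a gradient takes $\Omega(n)$ calls, matching the reward of gradient ascent within the policy class takes $\tilde\Theta(\sqrt n)$, and our learner takes $\operatorname{polylog} n$.

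## 1 Introduction

A language model graded by a verifier, a predictor graded by a solver, and a network tuned by random weight perturbations all learn from one scalar per trial. Trials can be costly. The basic question is how many are needed to do as well as training with gradients.

The usual answer runs through variance. The score-function estimator (Williams, 1992) is unbiased, but its variance grows with the number of parameters $n$ and the number of actions $d$. Control variates aim to lower it. Recently, Zhao, Zhang and Wang (2026) showed that parameter sharing makes the action-value control variate suboptimal, and derived the best correction within a row-wise family. Their experiments measure each estimator against the learning curve of the exact gradient.

We show that gradient training can be matched without reducing variance at all. Our learner returns policies that behave like the iterates of a chosen first-order method run with accurate gradients. Its number of oracle calls is polynomial in the number of steps and **does not depend on $n$**. The reward may be nonconcave and discontinuous, and we assume no sparsity, low-rank curvature or reward model.

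The construction starts from the fact that a stochastic policy needs noise anyway. We round each reward to a random sign, so that the accumulated error in the parameters is close to a Gaussian of known variance. We then subtract that variance from the sampling noise of the policy. The difficulty is that later gradients depend on earlier errors, and a step-by-step comparison loses an exponential factor in the number of steps. One integration by parts over the whole training history avoids this loss. For discrete actions, we build a decoder that turns a single noisy parameter vector into a sequence with almost the law of the noiseless policy.

We also prove that changing the sampler is necessary. A learner that returns a member of the original policy class needs $\Omega(\sqrt n)$ calls, whatever control variate it learns, and we match this bound up to logarithms. Table 1 collects these results.

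**Table 1.** Oracle calls for softmax policies with $n$ parameters and $d=2n$ actions, at constant accuracy and a constant number of steps.

| | Estimate a gradient | Match gradient ascent, usual sampler | Match gradient ascent, our sampler |
|---|---|---|---|
| Sufficient | $O(n)$, REINFORCE | $\tilde O(\sqrt n)$ | $O(\log^{10}n)$ |
| Necessary | $\Omega(n)$ | $\Omega(\sqrt n)$ | – |

## 2 Related Works

**Gradient estimation with control variates.** Baselines (Greensmith et al., 2004), local marginalization (Tokui and Sato, 2017) and the correction of Zhao et al. (2026) minimize the variance of one gradient estimate. Tucker et al. (2018) and Chung et al. (2021) question how well such reductions predict learning. Sample complexity bounds for policy gradient, including the recent ones of Paczolay et al. (2026), assume a bound on the variance or on the score, and their constants grow with it.

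**Dimension dependence in zeroth-order optimization.** Classical rates are polynomial in $n$ (Nesterov and Spokoiny, 2017; Duchi et al., 2015). A bound on the trace of the curvature can replace $n$ (Malladi et al., 2023; Peng et al., 2026). Liang et al. (2026) and Hoy et al. (2026) explain the success of evolution strategies on large models through low-dimensional curvature, supported by experiments and quadratic models.

The closest dimension-free results that we know are the following two. De, Mossel and Neeman (2019) compute inner products of Gaussian-smoothed gradients at explicitly given points, and use them to test and learn linear juntas. Gopi, Lee and Liu (2022) sample from regularized Gibbs measures of convex Lipschitz functions with value queries. We follow a multi-step gradient method, for an arbitrary bounded reward, through points that the learner cannot compute.

**Reusing noise.** Subtracting gradient noise from injected noise is an idea from stochastic-gradient MCMC (Ahn et al., 2012; Chen et al., 2014). Splitting a Gaussian observation into independent parts is known as data fission (Leiner et al., 2021), and an adaptive version appears in Smith and Thakurta (2022). Rejection kernels between noise models are used by Brennan et al. (2018). Our analysis uses Gaussian interpolation and the moment recursion of Stein's method (Chatterjee, 2007).

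## 3 Problem Statement

**Black-box learning setting.** A context $x$ is drawn from a distribution that the learner can sample, and a policy $p_\theta$ with $\theta\in\mathbb R^n$ draws an output $b$. One oracle call returns a reward in $[0,1]$ with measurable mean $f(x,b)$. Any reward noise is independent across calls. We maximize $J(\theta)=\mathbb E_{p_\theta}f$, starting from $\theta=0$, for two kinds of policy.

- *Gaussian.* Here $b\sim N(\theta,I_n)$, and we write $F(b)=\mathbb E_x f(x,b)$. The vector $b$ may hold the weights of any network, in which case $J$ is the objective of evolution strategies.
- *Autoregressive softmax.* Here $b=(b_1,\dots,b_d)$ has entries in a vocabulary of size $V$. With $z_j=(x,b_{<j})$, a known base policy $p_0$ and known features $\phi$,
$$p_\theta(v\mid z_j)\propto p_0(v\mid z_j)\exp\langle\phi(z_j,v),\theta\rangle .$$

**Parameter sharing.** The features may depend on the prefix in any way, and all actions share $\theta$. We scale the features so that, for every $(x,b)$ and every $e\in\mathbb R^n$,
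$$\sum_{j=1}^d\max_v\,\langle\phi(z_j,v),e\rangle^2\le\|e\|^2. \tag{1}$$
This is the scale at which gradient ascent can take unit steps. Indeed, the second derivative of $J$ along a unit vector is $\mathbb E[f(S^2+S')]$, where $S$ is the score in that direction. For both policies $-1\le S'\le0$ and $\mathbb ES^2=-\mathbb ES'$. Hence $\|\nabla J\|\le1$ and $\|\nabla^2J\|_{\rm op}\le1$. The variance of REINFORCE can still be of order $\min\{n,d\}$.

**First-order methods.** A fixed-step method is an array of coefficients $a_{kl}$, with iterates
$$u_0=0,\qquad u_k=\sum_{l<k}a_{kl}\,g_l\quad(k\le T). \tag{2}$$
We call (2) an *$\epsilon$-run* if $\|g_l-\nabla J(u_l)\|\le\epsilon$ for all $l<T$. Let $a_k$ be the $k$-th row, padded with zeros, and define
$$\Gamma=1+\max_{k\le T}\Big(\|a_k\|^2+\sum_{l<k}\langle a_l,a_k\rangle^2\Big).$$
Unit-step gradient ascent has $\Gamma\le3T^3$. Heavy-ball and Nesterov momentum have $\Gamma=\operatorname{poly}(T)$. Ascent with weight decay, $u_{k+1}=(1-\lambda)u_k+g_k$ with $0<\lambda\le1$, has $\Gamma\le3\lambda^{-3}$ for every $T$.

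**Goal.** Let $\epsilon,\delta\in(0,\frac12)$. A learner *$(\epsilon,\delta)$-simulates* the method if it returns policies $\pi_0,\dots,\pi_T$ that can be sampled without oracle calls, and there are random vectors $g_l,u_k$ satisfying (2) such that:

1. With probability at least $1-\delta$, they form an $\epsilon$-run.
2. For each fixed measurable $h(x,b)\in[0,1]$, with probability at least $1-\delta$,
$$\max_{k\le T}\big|\mathbb E_{\pi_k}h-\mathbb E_{p_{u_k}}h\big|\le\epsilon .$$

The vectors $u_k$ do not depend on $h$, and the learner need not know them. Taking $h=f$ transfers every reward guarantee for $\epsilon$-runs to the learner. Other choices of $h$ transfer performance on held-out tasks.

**Notation.** We write $C,c$ for positive absolute constants, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\gamma$ for the standard Gaussian density. Let $P_sh(\theta)=\mathbb Eh(\theta+\sqrt sZ)$ with $Z\sim\gamma$. Then $\nabla^jP_sh(\theta)=s^{-j/2}\,\mathbb E[h(\theta+\sqrt sZ)\mathrm{He}_j(Z)]$, where $\mathrm{He}_j$ is the Hermite tensor. For $|h|\le1$, Bessel's inequality gives
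$$\|\nabla^jP_sh(\theta)\|\le\sqrt{j!}\;s^{-j/2}. \tag{3}$$
This bounds the Frobenius norm and does not involve $n$.

## 4 Learning Without Variance Reduction

We treat the Gaussian policy first and then reduce softmax policies to it.

### 4.1 The Signed Score Estimator

> **Algorithm 1: Learning with recycled noise.** Input: coefficients $a_{kl}$ and a batch size $m\ge16\Gamma$.
>
> For $k=0,\dots,T$:
> 1. Set $\theta_k=\sum_{l<k}a_{kl}\hat g_l$ and $t_k=4\|a_k\|^2/m\le\frac14$. Output $\pi_k=N(\theta_k,(1-t_k)I)$. Stop if $k=T$.
> 2. For $i=1,\dots,m$, draw independent $Z_{ki},Z'_{ki}\sim\gamma$ and call the oracle at $\theta_k+\frac12Z_{ki}+\sqrt{3/4-t_k}\,Z'_{ki}$.
> 3. Draw a sign $r_{ki}\in\{\pm1\}$ whose mean is the observed reward minus $\frac12$.
> 4. Set $Y_{ki}=r_{ki}Z_{ki}$ and $\hat g_k=\frac2m\sum_iY_{ki}$.

The estimator $\hat g_k$ has variance of order $n/m$. What we gain from the signs is an explicit law.

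**Lemma 4.1 (Law of the estimator).** *Let $F_k=P_{3/4-t_k}F$. Given the earlier batches, $Y_{k1},\dots,Y_{km}$ are independent with density $\gamma(y)\Lambda_k(\theta_k,y)$, where*
$$\Lambda_k(\theta,y)=1+\tfrac12\big[F_k(\theta+y/2)-F_k(\theta-y/2)\big]\in[\tfrac12,\tfrac32].$$
*The conditional mean of $\hat g_k$ is $g_k:=\nabla P_{1-t_k}F(\theta_k)$.*

*Proof.* Add $\Pr(r=1\mid Z=y)=\frac14+\frac12F_k(\theta_k+y/2)$ and $\Pr(r=-1\mid Z=-y)=\frac34-\frac12F_k(\theta_k-y/2)$. Gaussian integration by parts then gives $\mathbb EY_{ki}=\int\nabla_y\Lambda_k\,d\gamma=g_k/2$. ∎

From now on, $u_k$ is defined by (2) with these vectors $g_l$.

### 4.2 Why Variance Is Not the Obstacle

> **Example 4.2.** Let $F(b)=\mathbf 1\{\|b\|^2\le n+3\sqrt n\}$ with $n$ large. Then $J(0)>0.98$ and $\nabla J(0)=0$, so exact gradient ascent stays at the origin. Since $F$ is even, $\Lambda_0(0,\cdot)=1$, and one unit step of Algorithm 1 gives $\theta_1\sim N(0,\frac4mI)$.
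>
> Averaged over $\theta_1$, the usual policy $N(\theta_1,I)$ draws from $N(0,(1+\frac4m)I)$. Its reward tends to zero when $m=o(\sqrt n)$. The policy $\pi_1=N(\theta_1,(1-\frac4m)I)$ draws from exactly $N(0,I)$, for every $n$.

Both policies contain the same parameter error, and only the first is harmed by it. In general the error is not exactly Gaussian, and it is correlated with $u_k$. We now control both effects.

### 4.3 A General Simulation Theorem

Fix $k$, and view all quantities as functions of the vectors $y_{li}=Y_{li}$ with $l<k$. Define
$$D=\frac2m\sum_{l<k}a_{kl}\sum_{i=1}^m\nabla_{y_{li}},\qquad W=\theta_k-u_k,\qquad\beta^2=\frac{16\Gamma}m\le1 .$$
Applied to a vector-valued function, $D$ returns a Jacobian matrix. The next lemma says that $W$ nearly satisfies the integration by parts formula of $N(0,t_kI)$, and that $u_k$ is nearly constant under $D$.

**Lemma 4.3 (Integration by parts over the history).** *We have $D\theta_k=t_kI$, $t_k\le\beta^2$ and $\|Du_k\|\le\beta^2$. There is a random vector $M$, with $\|M\|_{L^q}\le C\sqrt q\,\beta$ for all $q\ge2$, such that*
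$$\mathbb E\langle W-M,U\rangle=\mathbb E\operatorname{tr}DU \tag{4}$$
*for every smooth $\mathbb R^n$-valued function $U$ that is bounded and has bounded first derivatives.*

*Proof.* Each $\theta_l$ is linear in the $y$'s. Thus $D\theta_l=\kappa_lI$ with $\kappa_l=4\langle a_l,a_k\rangle/m$, and $\kappa_k=t_k$. By the definition of $\Gamma$,
$$t_k+m\sum_{l<k}\kappa_l^2\le\beta^2. \tag{5}$$
We have $Du_k=\sum_{l<k}a_{kl}\kappa_l\nabla^2P_{1-t_l}F(\theta_l)$. By (3), each Hessian has norm at most 2. Since $4|a_{kl}\kappa_l|\le4a_{kl}^2/m+m\kappa_l^2$, inequality (5) gives $\|Du_k\|\le\beta^2$.

By Lemma 4.1, the joint density is $\varrho=\prod_{l<k}\prod_i\gamma(y_{li})\Lambda_l(\theta_l,y_{li})$. The chain rule gives $D\log\varrho=-W+M$, where
$$M=\sum_{l<k}\sum_{i=1}^m\Big[\frac{2a_{kl}}m\Big(\nabla_y\log\Lambda_l-\frac{g_l}2\Big)+\kappa_l\nabla_\theta\log\Lambda_l\Big]$$
and $\Lambda_l$ is evaluated at $(\theta_l,y_{li})$. The density is smooth with Gaussian tails, so $\int\operatorname{tr}D(\varrho U)=0$. This is (4).

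The summands of $M$ are martingale differences in lexicographic order. Indeed, given the past, the mean of $\nabla_y\log\Lambda_l$ is $\int\nabla_y\Lambda_l\,d\gamma=g_l/2$, and the mean of $\nabla_\theta\log\Lambda_l$ is $\nabla_\theta\int\Lambda_l\,d\gamma=0$. Since $\|\nabla F_l\|\le2$ and $\Lambda_l\ge\frac12$, each summand has norm at most $6|a_{kl}|/m+4|\kappa_l|$. By (5), the squares of these bounds sum to at most $25\beta^2$.

A Hilbert-space martingale whose increments have deterministic bounds with squares summing to $s^2$ satisfies $\Pr(\|M\|\ge r)\le2e^{-r^2/(2s^2)}$ (Pinelis, 1994, Theorem 3.5). The moment bound follows. ∎

We differentiate with respect to the observed vectors $Y_{li}$, in which the iterates are linear. No product of Jacobians appears, so nothing grows exponentially in $T$.

**Theorem 4.4 (Dimension-free simulation).** *For the Gaussian policy in any dimension, and any reward in $[0,1]$, Algorithm 1 $(\epsilon,\delta)$-simulates any fixed-step method with*
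$$m=\big\lceil C\,\Gamma\,\epsilon^{-2}\log(2T/\delta)\big\rceil$$
*oracle calls per step.*

The proof is in Appendix A.1. It interpolates between $\pi_k$ and $p_{u_k}$. The only term that can grow with $n$ is a Laplacian, and the reduced sampling variance cancels it exactly. Lemma 4.3 and (3) bound the remaining terms.

Gradient ascent therefore costs $\tilde O(T^4/\epsilon^2)$ calls in total. With weight decay $\lambda$, which for this policy is a KL penalty toward the initial policy, each step costs $\tilde O(\lambda^{-3}\epsilon^{-2})$ calls.

### 4.4 Autoregressive Policies with Shared Parameters

A softmax policy has no Gaussian variance to reduce, and a shared parameter error correlates its actions. We remove these correlations by extracting independent measurements from one noisy vector.

**Lemma 4.5 (One measurement).** *Let $\xi\sim N(u,\Sigma)$ with $\Sigma\succ0$, and suppose $\alpha:=s^2-\phi^\top\Sigma\phi>0$. Draw an independent $\zeta\sim N(0,\alpha)$ and set*
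$$y=\langle\phi,\xi\rangle+\zeta,\qquad\xi'=\xi-\zeta\,\Sigma\phi/\alpha .$$
*Then $y\sim N(\langle\phi,u\rangle,s^2)$ and $\xi'\sim N(u,\Sigma')$ are independent, where $\Sigma'^{-1}=\Sigma^{-1}-\phi\phi^\top/s^2$.*

*Proof.* The pair is jointly Gaussian, and $\operatorname{Cov}(\xi',y)=\Sigma\phi-\Sigma\phi=0$. Also $\operatorname{Cov}(\xi')=\Sigma+\Sigma\phi\phi^\top\Sigma/\alpha$, whose inverse is given by the Sherman–Morrison formula. ∎

A measurement uses up precision only in the direction $\phi$. Under (1), a whole sequence can therefore be generated from one vector.

> **Algorithm 2: Decoder $\mathrm{Dec}(x,\xi)$.** Input: a context $x$, a seed $\xi\in\mathbb R^n$ and an integer $L\ge2$. Put $\sigma=1/(2L)$.
>
> Draw $G\sim\gamma$. Set $\xi^+=\xi+\sigma G$, $\xi^-=\xi-\sigma G$ and $\Sigma=2\sigma^2I$. For $j=1,\dots,d$, repeat the following at most $L$ times:
> 1. Propose $v\sim p_{\xi^+}(\cdot\mid z_j)$ and put $\phi=\phi(z_j,v)$.
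> 2. Apply the update of Lemma 4.5 to $(\xi^-,\Sigma)$ with $s^2=1/L$. This gives $y$ and a new pair $(\xi^-,\Sigma)$.
> 3. Accept $v$ with probability $\min\{1,\exp(y-\langle\phi,\xi^+\rangle-2)\}$.
>
> Let $b_j$ be the first accepted proposal, or the last proposal if none is accepted.

**Lemma 4.6 (Decoding).** *Assume (1). For every $x$ and $u$, if $\xi\sim N(u,\sigma^2I)$, then the law of $\mathrm{Dec}(x,\xi)$ is within total variation distance $6de^{-L/30}$ of $p_u(\cdot\mid x)$.*

Appendix A.2 has the proof. The decoder does not know $u$, although its seed is at distance about $\sigma\sqrt n$ from $u$. Every softmax policy in the class is thus approximately a Gaussian policy followed by one fixed decoder, and Algorithm 1 applies.

**Theorem 4.7 (Simulation with shared parameters).** *Assume (1) and let $L=\lceil C\log(2d/\epsilon)\rceil$. For any reward in $[0,1]$, any fixed-step method can be $(\epsilon,\delta)$-simulated with*
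$$O\big(\Gamma L^{10}\epsilon^{-2}\log(2T/\delta)\big)$$
*oracle calls per step, independently of $n$ and $V$. With $O(\Gamma L^4\sqrt n/\epsilon)$ further calls per step, each $\pi_k$ can be taken to be a member $p_\theta$ of the original class.*

The proof is in Appendix A.3. Both algorithms run in polynomial time. Appendix A.4 derives the next two consequences, which hold for both kinds of policy. For the Gaussian policy, set $d=1$ in the bounds.

**Corollary 4.8 (Adaptive methods).** *Suppose that each row $a_k$, with $\|a_k\|\le A$, is chosen as an arbitrary function of $\epsilon$-accurate reports of $J(u_l)$ and $\langle\nabla J(u_l),\nabla J(u_{l'})\rangle$ for $l,l'<k$. Then the method, including its reports, can be $(\epsilon,\delta)$-simulated with $\operatorname{poly}(A,T,1/\epsilon,\log(d/\delta))$ calls.*

This covers inexact line search, normalized steps and conjugate gradient updates with bounded coefficients.

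**Corollary 4.9 (Reward guarantee).** *Let $J_\epsilon=\inf\{J(u):\|\nabla J(u)\|\le\epsilon,\ J(u)\ge J(0)\}$. With probability at least $1-\delta$, a learner making $\epsilon^{-10}\operatorname{polylog}(d/(\epsilon\delta))$ calls returns a policy with reward at least $J_\epsilon-\epsilon$.*

For example, suppose that $\|\nabla J\|\ge\mu(\sup J-J)$ on the set $\{J\ge J(0)\}$. Then the returned policy is within $\epsilon+\epsilon/\mu$ of the global optimum.

### 4.5 Why Control Variates Are Not Enough

The following bounds allow arbitrary randomized and adaptive queries. All calls are counted, including those used to fit a reward model.

**Theorem 4.10 (Lower bounds).** *There are absolute constants $T,\epsilon_0,c$ with the following property. For all large $n$, there is a softmax policy satisfying (1), with $2n$ binary actions, and a family of deterministic binary rewards such that every $\epsilon_0$-run of unit-step gradient ascent has $J(u_T)\ge0.95$. For any learner making $N\ge1$ calls, each statement below holds for some reward in the family.*

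*(a) If $N\le cn$, its estimate of $\nabla J(0)$ has mean squared error at least $c$. If the estimate is unbiased on the family, its variance is at least $cn/N$.*

*(b) If $N\le c\sqrt n$ and it returns some $p_\theta$, then $\mathbb EJ(\theta)\le0.8$.*

Appendix A.5 has the proof. Together with Theorem 4.7, this gives Table 1. Linearity of the logits cannot simply be dropped from Theorem 4.7.

**Proposition 4.11 (Nonlinear logits).** *For all large $n$, there is a policy with smooth nonlinear logits and a family of rewards such that $\|\nabla^2J\|_{\rm op}\le C$, and every $\epsilon_0$-run of unit-step gradient ascent reaches reward $0.95$ in a constant number of steps. A learner making at most $cn$ calls has expected reward at most $0.8$ on some member of the family, whatever form its policy takes.*

## 5 Discussion of Results

**How does this fit with lower bounds for zeroth-order optimization?** Those bounds require the learner to name a good parameter vector. Ours only needs to sample good actions. It cannot locate $u_k$, by Theorem 4.10(a), and it agrees with $p_{u_k}$ on each fixed test rather than in total variation. Also, $\epsilon$ and $T$ are measured at the noise scale of the policy. Sending that scale to zero with $n$, in order to optimize an unsmoothed function, brings the dimension back.

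**What does it say about evolution strategies?** Theorem 4.4 applies to any network with Gaussian weight noise. By (3), the smoothed objective always has boundedly many directions of large curvature. The remaining directions can still add up to a trace of order $\sqrt n$, and shrinking the noise removes their effect. For this variant, a population size independent of the model size needs no assumption on the landscape.

**What is not shown?** We do not claim that the powers of $T$ and $\log d$ are optimal. The softmax bound improves on plain batching only when $\min\{n,d\}$ exceeds about $\Gamma L^{10}$, and we report no experiments. Coordinate-wise methods such as Adam are not covered. Control variates may well remain preferable at moderate sizes.

## 6 Conclusion

For Gaussian and linear softmax policies, black-box rewards can replace gradients at a cost that is polynomial in the number of steps and independent of the number of parameters. No learned control variate achieves this with the usual sampler, for which $\sqrt n$ is the right order up to logarithms. The main open question is the optimal dependence on the number of steps.

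## A Appendix

We use the following consequence of Taylor's theorem. If $\|\nabla^2\psi\|_{\rm op}\le B$ and $|\psi|\le\eta$ on the ball of radius $r$ around $u$, then
$$\|\nabla\psi(u)\|\le\eta/r+Br/2. \tag{6}$$

### A.1 Proof for Theorem 4.4

Averaging over the context, it suffices to consider tests $h:\mathbb R^n\to[0,1]$. Fix $h$ and $k$, and write $t=t_k$. Define
$$\Psi_s=(P_sh,\nabla P_sh):\mathbb R^n\to\mathbb R^{1+n},\qquad\mathcal E=\Psi_{1-t}(\theta_k)-\Psi_1(u_k).$$
By (3), the arrays $\Psi_s$, $\nabla\Psi_s$ and $\nabla^2\Psi_s$ have norm at most $C$ for $s\in[\frac34,1]$. We claim that, for every even $q\ge2$,
$$X:=\big(\mathbb E\|\mathcal E\|^q\big)^{1/q}\le C\sqrt q\,\beta. \tag{7}$$

*Interpolation.* For $\lambda\in[0,1]$, put $x_\lambda=u_k+\lambda W$. Below, unlabelled derivatives of $\Psi$ are those of $\Psi_{1-\lambda^2t}$ at $x_\lambda$. The heat equation $\partial_s\Psi_s=\frac12\Delta\Psi_s$ gives
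$$\mathcal E=\int_0^1\big[(\nabla\Psi)W-\lambda t\,\Delta\Psi\big]\,d\lambda .$$
Let $\nu=\|\mathcal E\|^{q-2}\mathcal E$ and $U_\lambda=(\nabla\Psi)^\top\nu$. Then
$$X^q=\int_0^1\mathbb E\big[\langle W,U_\lambda\rangle-\lambda t\langle\nu,\Delta\Psi\rangle\big]\,d\lambda. \tag{8}$$

*Cancellation.* The function $U_\lambda$ is smooth and bounded, with bounded first derivatives. Write $B=Du_k$. Since $Dx_\lambda=\lambda tI+(1-\lambda)B$, the product rule gives
$$\operatorname{tr}DU_\lambda=\langle D\nu,\nabla\Psi\rangle+\lambda t\langle\nu,\Delta\Psi\rangle+(1-\lambda)\sum_a\nu_a\langle\nabla^2\Psi_a,B\rangle ,$$
where $a$ indexes the coordinates of $\Psi$. Apply (4) to the first term of (8). The Laplacians cancel, leaving
$$X^q=\int_0^1\mathbb E\Big[\langle M,U_\lambda\rangle+\langle D\nu,\nabla\Psi\rangle+(1-\lambda)\sum_a\nu_a\langle\nabla^2\Psi_a,B\rangle\Big]\,d\lambda. \tag{9}$$

*Remaining terms.* We have $\|U_\lambda\|\le C\|\mathcal E\|^{q-1}$. By Hölder's inequality and Lemma 4.3, the first term of (9) contributes at most $C\sqrt q\,\beta X^{q-1}$. By Cauchy–Schwarz and $\|B\|\le\beta^2$, the third contributes at most $C\beta^2X^{q-1}$. For the second,
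$$D\mathcal E=t\,\nabla\Psi_{1-t}(\theta_k)-\nabla\Psi_1(u_k)B,$$
so $\|D\mathcal E\|\le C\beta^2$. Hence $\|D\nu\|\le(q-1)\|\mathcal E\|^{q-2}\|D\mathcal E\|\le Cq\beta^2\|\mathcal E\|^{q-2}$. Using $\beta\le1$, we obtain
$$X^q\le C\sqrt q\,\beta X^{q-1}+Cq\beta^2X^{q-2},$$
which implies (7).

*Conclusion.* Take an even $q$ with $\log(2T/\delta)\le q\le\log(2T/\delta)+2$. Markov's inequality gives $\Pr(\|\mathcal E\|>eC\sqrt q\,\beta)\le\delta/(2T)$. For the stated $m$, the threshold is at most $\epsilon$. Take a union bound over $k=0,\dots,T$.

The first coordinate of $\mathcal E$ is $\mathbb E_{\pi_k}h-\mathbb E_{p_{u_k}}h$, which proves property 2. For $h=F$, the other coordinates form $g_k-\nabla J(u_k)$, which proves property 1. ∎

### A.2 Proof for Lemma 4.6

*The measurements are valid.* Each measurement subtracts $L\phi\phi^\top$ from $\Sigma^{-1}$, and there are at most $L$ measurements per position. By (1), the total subtracted is at most $L^2I$ in the semidefinite order. Initially $\Sigma^{-1}=2L^2I$, so $\Sigma\preceq L^{-2}I$ throughout. Condition (1) also gives $\|\phi\|\le1$, so $\phi^\top\Sigma\phi<1/L$. The decoder is therefore well defined for every seed.

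If $\xi\sim N(u,\sigma^2I)$, then $\xi^+$ and $\xi^-$ are independent with law $N(u,2\sigma^2I)$. Call the *history* the vector $\xi^+$ together with all proposals, measurements and acceptance decisions so far. By Lemma 4.5 and induction, the current $\xi^-$ has law $N(u,\Sigma)$ given the history. Hence each new $y$ has conditional law $N(\langle\phi,u\rangle,1/L)$. Given $\xi^+$, the decoder is thus an autoregressive policy whose law at position $j$ depends only on $z_j$.

*One position.* Fix a prefix $z$ and write $p=p_u(\cdot\mid z)$. Let
$$\tau_v=\langle\phi(z,v),u-\xi^+\rangle,\qquad S=\sum_vp(v)e^{-\tau_v}.$$
Each $\tau_v$ is a centered Gaussian of variance at most $1/(2L^2)$. The proposal law is $p(v)e^{-\tau_v}/S$.

Let $\zeta\sim N(0,1/L)$ and $\zeta'\sim N(1/L,1/L)$ be independent of $\xi^+$. Given $\xi^+$, exponential tilting shows that a round proposes and accepts $v$ with probability
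$$\frac{p(v)e^{-\tau_v}}S\,\mathbb E_\zeta\min\{1,e^{\tau_v+\zeta-2}\}=\frac{e^{-2+1/(2L)}}S\,p(v)\,\omega_v,\qquad\omega_v=\mathbb E_{\zeta'}\min\{1,e^{2-\tau_v-\zeta'}\}.$$
Put $\rho=\sum_vp(v)(1-\omega_v)$. The law of an accepted proposal is $p\omega/(1-\rho)$. Both this law and $p$ dominate $p\omega$, so their total variation distance is at most $\rho$.

The variable $\tau_v+\zeta'$ is Gaussian with mean at most 1 and variance at most $2/L$. Therefore
$$\mathbb E\rho\le\max_v\Pr(\tau_v+\zeta'>2)\le e^{-L/4}.$$
Jensen's inequality gives $\mathbb ES^L\le\sum_vp(v)\,\mathbb Ee^{-L\tau_v}\le e^{1/4}$, so $\Pr(S>2)\le2\cdot2^{-L}$. When $S\le2$ and $\rho\le\frac12$, each round accepts with probability at least $e^{-2}/4\ge1/30$. The total variation error at $z$, averaged over $\xi^+$, is thus at most
$$\mathbb E\rho+\Pr(\rho>\tfrac12)+\Pr(S>2)+e^{-L/30}\le6e^{-L/30}.$$

*The sequence.* Condition on $\xi^+$ and couple the decoder with $p_u$ one position at a time. The distance between the sequence laws is at most the sum of the one-position distances, averaged over prefixes drawn from $p_u$. The law of these prefixes does not depend on $\xi^+$. Averaging over $\xi^+$ gives $6de^{-L/30}$. ∎

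### A.3 Proof for Theorem 4.7

Let $\eta=6de^{-L/30}$. Choose the constant in $L$ so that $4L\sqrt\eta\le\epsilon/4$, which also gives $\eta\le\epsilon/4$. For a test $h$, define
$$\bar h(\xi)=\mathbb E\,h\big(x,\mathrm{Dec}(x,\sigma\xi)\big),$$
averaging over the context and the decoder. Lemma 4.6 gives
$$\big|P_1\bar h(u/\sigma)-\mathbb E_{p_u}h\big|\le\eta\quad\text{for all }u. \tag{10}$$
Put $F=\bar f$ and $\tilde J(u)=P_1F(u/\sigma)$. One oracle call provides a reward with mean $F(\xi)$.

We have $|\tilde J-J|\le\eta$ and $\|\nabla^2(\tilde J-J)\|_{\rm op}\le\sigma^{-2}+1\le5L^2$. Optimizing $r$ in (6) gives
$$\|\nabla\tilde J-\nabla J\|\le4L\sqrt\eta\le\epsilon/4. \tag{11}$$

Run Algorithm 1 on $F$ with coefficients $a_{kl}/\sigma^2$ and accuracy $\sigma\epsilon/4$. These coefficients have complexity at most $\Gamma\sigma^{-8}$. By Theorem 4.4, $O(\Gamma\sigma^{-10}\epsilon^{-2}\log(2T/\delta))$ calls per step suffice.

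Let $u'_k,g'_k$ be the resulting run, and put $u_k=\sigma u'_k$ and $g_k=g'_k/\sigma$. These satisfy (2) with the original coefficients. With probability at least $1-\delta$, we have $\|g_k-\nabla\tilde J(u_k)\|\le\epsilon/4$ for all $k<T$. With (11), this proves property 1.

The policy $\pi_k$ draws $\xi\sim N(\theta_k,(1-t_k)I)$ and returns $\mathrm{Dec}(x,\sigma\xi)$. Thus $\mathbb E_{\pi_k}h=P_{1-t_k}\bar h(\theta_k)$. Theorem 4.4 applied to $\bar h$, together with (10), proves property 2 with error $\epsilon/2$.

For the last claim, return $p_{\sigma\theta_k}$ instead. The KL divergence of $N(0,(1-t)I)$ from $N(0,I)$ is $\frac n2(-t-\log(1-t))\le nt^2/2$ for $t\le\frac14$. By Pinsker's inequality and (10),
$$\big|\mathbb E_{p_{\sigma\theta_k}}h-\mathbb E_{\pi_k}h\big|\le\eta+t_k\sqrt n/2 .$$
Here $t_k\le64\Gamma L^4/m$, so the right side is at most $\epsilon/2$ once $m\ge128\,\Gamma L^4\sqrt n/\epsilon$. ∎

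### A.4 Proofs for Corollaries 4.8 and 4.9

*Corollary 4.8.* Consider the Gaussian policy. Round the reports to a grid of spacing $\epsilon/4$ in $[-2,2]$. There are at most $K=(C/\epsilon)^{T(T+1)}$ possible tables of reports. Each table determines a fixed-step method with $\Gamma\le1+A^2+TA^4$.

Draw the randomness of Algorithm 1 in advance. It consists of the Gaussian vectors and one uniform variable per call, with the sign at a query $b$ equal to $+1$ when that variable is at most $\frac14+\frac12F(b)$. This couples the runs of all $K$ methods. Apply Theorem 4.4 to each with accuracy $\epsilon/20$ and failure probability $\delta/(4K)$, and take a union bound. The batch size remains polynomial. By induction on $k$, the adaptive run equals the fixed run of its own realized table, so it inherits both properties.

It remains to produce the reports with fresh calls. On the event above, it suffices to estimate $\mathbb E_{\pi_l}f$ and $\langle g_l,g_{l'}\rangle$ within $\epsilon/4$. The first is a sample mean. For the second, we follow De et al. (2019).

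Let $H_l(z)=F_l(\theta_l+z/2)$, whose first Hermite coefficient is $g_l/2$. For $\rho$-correlated standard Gaussian vectors $Z,Z_\rho$, define
$$R(\rho)=\mathbb E\,H_l(Z)H_{l'}(Z_\rho)=\sum_js_j\rho^j .$$
Then $\sum_j|s_j|\le1$ and $s_1=\langle g_l,g_{l'}\rangle/4$. Thus $(R(\rho)-R(-\rho))/(2\rho)$ is within $\rho^2$ of $s_1$. A product of two rewards is an unbiased estimate of $R(\pm\rho)$. With $\rho=c\sqrt\epsilon$, Hoeffding's inequality shows that $O(\epsilon^{-3}\log(2T/\delta))$ calls per report suffice.

For softmax policies, rescale as in Appendix A.3, with $\epsilon$ divided by a constant. Gradient inner products scale by $\sigma^{-2}$, and (10) and (11) control the difference between $\tilde J$ and $J$. The cost grows by a factor polynomial in $L$. ∎

*Corollary 4.9.* Simulate $T=\lceil3/\epsilon^2\rceil$ unit steps of gradient ascent with parameters $(\epsilon/2,\delta/3)$. Smoothness gives
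$$J(u_{k+1})\ge J(u_k)+\tfrac12\|\nabla J(u_k)\|^2-\tfrac12\|g_k-\nabla J(u_k)\|^2 .$$
Each step with $\|\nabla J(u_k)\|>\epsilon$ gains at least $3\epsilon^2/8$. Since $0\le J\le1$, some $k<T$ has $\|\nabla J(u_k)\|\le\epsilon$. The first such $k$ also has $J(u_k)\ge J(0)$, so $\pi_k$ has reward at least $J_\epsilon-\epsilon/2$.

Estimate the reward of every $\pi_k$ within $\epsilon/4$, with total failure probability $\delta/3$, and return the best. The total cost is $\tilde O(T^4/\epsilon^2)=\tilde O(\epsilon^{-10})$. ∎

### A.5 Proof for Theorem 4.10

*Construction.* The actions are $b_k,b'_k\in\{\pm1\}$ for $k\le n$, and the base policy is uniform. Both actions of pair $k$ have feature $ve_k/\sqrt2$ at value $v$, so (1) holds. Under $p_\theta$ the actions are independent, and those of pair $k$ have mean $\mu_k=\tanh(\theta_k/\sqrt2)$. For $w\in\{\pm1\}^n$ and a constant $K$ fixed below, let
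$$f_w=\mathbf 1\Big\{\sum_kw_kb_k>0\Big\}\cdot\mathbf 1\Big\{\sum_kb_kb'_k\le K\sqrt n\Big\}.$$
The first sum has mean $\langle w,\mu\rangle$ and variance $n-\|\mu\|^2$. The second has mean $\|\mu\|^2$ and variance at most $n$.

*Gradient ascent succeeds.* Let $\Phi$ be the normal distribution function, and put $J^\infty_w(\theta)=\Phi(\langle w,\theta\rangle/\sqrt{2n})$. Exact ascent on $J^\infty_w$ stays on the ray $\theta=sw/\sqrt n$. The recursion for $s$ does not depend on $n$, and its increments are a positive continuous function of $s$. Hence $s\to\infty$, and the value reaches $0.99$ after an absolute number $T$ of steps.

Every $\epsilon_0$-run with $\epsilon_0\le1$ stays in the ball of radius $2T$. On the ball of radius $2T+1$ and for large $n$, the Berry–Esseen theorem and Chebyshev's inequality give
$$|J_w-J^\infty_w|\le4/K^2+O_T(n^{-1/2}).$$
Both functions have Hessians of operator norm at most 1. By (6), taking $K$ and then $n$ large makes their gradients differ by at most $\epsilon_0$ on the smaller ball. An $\epsilon_0$-run for $J_w$ is then a $2\epsilon_0$-run for $J_w^\infty$, and ends within $2^{T+1}\epsilon_0$ of the exact one. A small absolute $\epsilon_0\le0.01$ gives $J_w(u_T)\ge0.95$.

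*Counting.* Take $w$ uniformly at random and condition on the internal randomness of the learner. The rewards are binary, so the learner has at most $2^N$ possible outputs, forming a list that does not depend on $w$.

*Part (a).* The vector $\nabla J_w(0)$ is within $0.01$ of $w/(2\sqrt{\pi n})$, whose norm exceeds $0.28$. An estimate within $0.1$ of $\nabla J_w(0)$ therefore has cosine at least $\sqrt3/2$ with $w$. For a fixed estimate, Hoeffding's inequality bounds the probability of this by $e^{-3n/8}$.

For $N\le c_1n$, a union bound over the list shows that the error exceeds $0.1$ with probability at least $\frac12$. The mean squared error, averaged over $w$, is thus at least $0.005$. If the estimator is unbiased, apply this to the mean of $\lfloor c_1n/N\rfloor$ independent copies. Its variance, averaged over $w$, must be at least $0.005\lfloor c_1n/N\rfloor$.

*Part (b).* Suppose that $J_w(\theta)\ge0.7$. Then $\|\mu\|^2\le(K+2)\sqrt n$, since otherwise Chebyshev's inequality gives the second indicator probability at most $\frac14$. The Berry–Esseen theorem, applied to the first indicator, now forces $\langle w,\mu\rangle\ge\sqrt n/4$ for large $n$.

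For a fixed $\theta$ with $\|\mu\|^2\le(K+2)\sqrt n$, Hoeffding's inequality bounds the probability of this over $w$ by $\exp(-\sqrt n/(32(K+2)))$. Consequently,
$$\mathbb EJ_w(\theta)\le0.7+2^N\exp\Big(-\frac{\sqrt n}{32(K+2)}\Big)\le0.8$$
when $N\le c\sqrt n$. ∎

### A.6 Proof for Proposition 4.11

By the Gilbert–Varshamov bound, there is a set $\mathcal W\subset\{\pm1\}^n$ of size $e^{\Omega(n)}$ whose pairwise inner products are at most $n/2$. Let the context $x$ be uniform on $\{\pm1\}^n$, and assign distinct parity functions $\chi_w(x)$ to the elements of $\mathcal W$.

Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,0]$ and 3 on $[1,\infty)$. Define
$$\psi_w(\theta)=\psi\big(\langle w,\theta\rangle/\sqrt n-0.9\sqrt{1+\|\theta\|^2}\big).$$
At most one $\psi_w$ is nonzero at any $\theta$, because $\|w+w'\|\le\sqrt{3n}<1.8\sqrt n$ for $w\ne w'$.

Given $x$, the actions $b_0,\dots,b_n\in\{\pm1\}$ are independent. For $k\ge1$, the value $v$ has logit $v\theta_k$. For $b_0$, it has logit $v\sum_w\chi_w(x)\psi_w(\theta)$. The reward is
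$$f_w=\tfrac12\mathbf 1\Big\{\sum_{k\ge1}w_kb_k>0\Big\}+\tfrac12\mathbf 1\{b_0=\chi_w(x)\}.$$
By the orthogonality of parities,
$$J_w(\theta)=\tfrac12\Pr\nolimits_\theta\Big(\sum_{k\ge1}w_kb_k>0\Big)+\tfrac14\big(1+\tanh\psi_w(\theta)\big).$$
Its gradient and the operator norm of its Hessian are bounded by an absolute constant.

Replace the probability by $\Phi(\langle w,\theta\rangle/\sqrt n)$ to obtain $J^\infty_w$. The Berry–Esseen theorem gives $|J_w-J^\infty_w|=O(n^{-1/2})$ on every fixed ball. Exact ascent on $J_w^\infty$ stays on the ray $sw/\sqrt n$, with increments at least $\frac12\Phi'(s)$ and a recursion that does not depend on $n$. Its value therefore tends to $\frac34+\frac14\tanh3>0.99$. The stability argument of Appendix A.5 gives the claim about $\epsilon_0$-runs, for suitable absolute constants.

For any policy $\pi$, let $c_w(\pi)=\mathbb E_\pi[b_0\chi_w(x)]$. Its reward under $f_w$ is at most $\frac34+\frac14c_w(\pi)$, and Bessel's inequality gives $\sum_wc_w(\pi)^2\le1$. Given its internal randomness and sampled contexts, a learner making $N$ calls has at most $3^N$ possible outputs. For uniform $w\in\mathcal W$, its output therefore satisfies $\mathbb E\,c_w^2\le3^N/|\mathcal W|$. When $N\le cn$ and $n$ is large, this is at most $1/25$, so the expected reward is at most $0.8$. ∎
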